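# On the Strength of Topology-Free Rank Inequalities on Hamming Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank inequalities with right-hand side at most $k$ give a hierarchy of upper bounds on the stability number. Coniglio and Gualandi noticed that its second level solves a small coding instance on which both clique inequalities and Lovász's Theta function fail. We ask what each level achieves for long codes. This amounts to finding the largest set of words of length $n$ with no $k+1$ members at pairwise Hamming distance at least $d$. The case $k=1$ is the diametric problem solved by Kleitman and by Ahlswede and Khachatrian.

For every fixed alphabet and $d$ proportional to $n$, we determine the logarithm of this maximum to within $O(\sqrt{n\ln(k+1)})$, for all $k$. For binary words, fixed $k\ge2$, and $d=\lceil\delta n\rceil$ with fixed $0<\delta<1$, we find an explicit threshold $\delta_k$. Above it, level $k$ is exponentially stronger than the Theta function. Below it, level $k$ improves on clique inequalities by a factor of at most $O(\sqrt n)$. If $\delta<1/2$ and $k$ tends to infinity subexponentially, the binary bound has exactly the Elias–Bassalygo rate.

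**Keywords and phrases** Maximum stable set problem, rank inequalities, Theta function, diametric theorems, error-correcting codes

## 1 Introduction

Consider a graph $G=(V,E)$ with stability number $\alpha(G)$. Each $U\subseteq V$ gives a *Rank Inequality* (RI) $\sum_{i\in U}x_i\le\alpha(G[U])$, which is valid for the maximum stable set problem. Coniglio and Gualandi [6] grade RIs by their right-hand side (RHS), with no condition on the topology of $G[U]$. Write $RSTAB_j(G)$ for the set of nonnegative vectors satisfying all RIs with RHS $j$.

▶ **Definition 1.** The *level-$k$ bound* is $\alpha_k(G):=\max\{\sum_{i\in V}x_i : x\in\bigcap_{j=1}^kRSTAB_j(G)\}$.

Thus $\alpha_1$ is the bound given by clique inequalities, and Lovász's Theta function satisfies $\alpha\le\vartheta\le\alpha_1$ [10]. The experiments in [6] single out the instance `hamming6-4`, where $\alpha_2=\alpha=4$ while $\alpha_1=\vartheta\approx5.33$.

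This instance belongs to an infinite family. The *Hamming graph* $G_q(n,d)$ has vertex set $\{0,\dots,q-1\}^n$, and two distinct words are adjacent if they differ in fewer than $d$ coordinates. Its stable sets are the codes of minimum distance at least $d$, and `hamming6-4` is $G_2(6,4)$.

In this work, we ask how strong each level is on this family, and when it beats $\vartheta$.

- For fixed $q$ and $d$ proportional to $n$, we determine the exponential growth rate of the largest induced subgraph with stability number at most $k$, for every $k=e^{o(n)}$ (Theorem 8). This gives the growth rate of $\alpha_k$.
- For $q=2$, fixed $k\ge2$, and fixed $0<\delta<1$ with $d=\lceil\delta n\rceil$, level $k$ beats $\vartheta$ exponentially if and only if $\delta>\delta_k$ (Theorem 14). Here $\delta_2=(3-\sqrt5)/2$ and $\delta_k\sim2/k$.
- For $q=2$ and $0<\delta<1/2$, the Elias–Bassalygo rate is the best that RIs with subexponential RHS can prove (Corollary 12).

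For $k=1$, the extremal problem was solved exactly by Kleitman [9] for $q=2$ and by Ahlswede and Khachatrian [2] for all $q$. For larger $k$, good sets come from coding theory. The Elias–Bassalygo bound [4] uses balls, and Kaipa [8] uses products of a ball and a subcube. Our construction follows this pattern, and our main contribution is the matching upper bound over all sets. To our knowledge, the growth rate had not been determined for any fixed $k\ge2$.

Ahlswede and Althöfer [1] treat the related problem in which the average distance is bounded. Sets avoiding a simplex of one exact side length are studied in [5, 7]. Pelekis and Rocha [15] posed the constant-weight version of our problem and solved it when $n$ is large compared with the weight. Theorem 8 also gives its growth rate for proportional parameters.

Section 2 reduces the bound to an extremal problem, which Section 3 solves asymptotically. Section 4 makes the answer explicit for binary words, Section 5 compares it with $\vartheta$, and Section 6 concludes. All logarithms are natural.

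## 2 Rank inequalities on vertex-transitive graphs

The relevant quantity is the optimum of the separation problem MWS-BSN of [6] with unit weights.

▶ **Definition 2.** $M_k(G):=\max\{|U| : U\subseteq V,\ \alpha(G[U])\le k\}$.

▶ **Observation 3.** *If $G$ is vertex-transitive, then $|V|/M_k(G)\le\alpha_k(G)\le k|V|/M_k(G)$.*

**Proof.** Averaging an optimal solution over the automorphisms of $G$ gives an optimal solution with equal entries. Their common value is the minimum of $\alpha(G[U])/|U|$ over all $U$ with $1\le\alpha(G[U])\le k$. ◀

This explains `hamming6-4`. Three binary words differ in at most two pairs at each coordinate. In a subcube of dimension five, their three distances therefore sum to at most $10<3\cdot4$. The subcube has stability number 2, so $\alpha_2\le2\cdot64/32=4$.

We will also consider the subgraph $G_q(n,d;\mu)$ induced by the words of *composition* $\mu$, in which each symbol $s$ occurs exactly $n\mu_s$ times. Both $G_q(n,d)$ and $G_q(n,d;\mu)$ are vertex-transitive.

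## 3 Largest subgraphs with a bounded stability number

Throughout, $m:=k+1$. We write $\Delta$ for the set of probability distributions on the $q$ symbols and $H$ for Shannon entropy.

### 3.1 The rate function

An *urn* is a vector $c\in\mathbb Z_+^q$, viewed as a collection of balls of which $c_s$ carry the symbol $s$. If it has at least two balls, let $\Gamma(c)$ be the probability that two balls drawn without replacement carry different symbols.

Let $\psi$ be the piecewise linear function on $[0,1]$ which interpolates the values $\psi(j/m)=\frac{j(j-1)}{m(m-1)}$, $j=0,\dots,m$. Define
$$D_k(p):=1-\sum_s\psi(p_s),\qquad p\in\Delta.$$
Then $D_k(c/m)=\Gamma(c)$ for every urn $c$ with $m$ balls. The function $D_k$ is concave and vanishes at the vertices of $\Delta$, so it is nonnegative.

▶ **Definition 4.** For $\delta\ge0$, let
$$\Phi_k(\delta):=\max\{\mathbb E H(p) : \mathbb E D_k(p)\le\delta\},$$
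where $p$ ranges over the random elements of $\Delta$ with finitely many values. For $\mu\in\Delta$, let $\Phi_k(\delta;\mu)$ be the same maximum under the further constraint $\mathbb Ep=\mu$.

Both problems are feasible, as $p$ may be supported on the vertices of $\Delta$. The triples $(\mathbb EH(p),\mathbb ED_k(p),\mathbb Ep)$ form the convex hull of a compact set in dimension $q+1$. By Carathéodory's theorem, each maximum is attained by some $p$ with at most $q+2$ values. Mixing feasible solutions shows that both functions are concave, the second jointly in $(\delta,\mu)$. Their values lie in $[0,\ln q]$.

### 3.2 A coupling lemma

If $m$ players share an urn with $m$ balls and each takes one ball, every pair disagrees with probability $\Gamma(c)$. The next lemma shows that nothing is lost when the players have different urns. It is essential that the inequality holds for each pair separately.

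▶ **Lemma 5.** *For any $p^1,\dots,p^m\in\Delta$, there are jointly distributed symbols $X^1,\dots,X^m$ with $X^a\sim p^a$ and*
$$\Pr[X^a\ne X^b]\ \ge\ \tfrac12\big(D_k(p^a)+D_k(p^b)\big)\qquad\text{for all }a\ne b.$$

**Proof.** First suppose that $p^a=c^a/m$ for urns $c^1,\dots,c^m$ with $m$ balls each. We construct, by induction on $m$, a coupling with $\Pr[X^a\ne X^b]\ge\frac12(\Gamma(c^a)+\Gamma(c^b))$. For $m=1$ there are no pairs to check.

Let $m\ge2$. For each $b\ge2$, fix a bijection $f_b$ from the balls of urn 1 to those of urn $b$ which preserves the symbols of $\sum_s\min(c^1_s,c^b_s)$ balls. Draw a uniform ball $\beta$ from urn 1, and let $X^1$ be its symbol. Discard $f_b(\beta)$ from urn $b$, for every $b\ge2$. Conditionally on $\beta$, apply the induction hypothesis to the remaining $m-1$ urns, which have $m-1$ balls each.

The ball discarded from urn $b$ is uniform. Hence $X^b\sim c^b/m$ and, if $m\ge3$, the expected value of $\Gamma$ on the reduced urn is $\Gamma(c^b)$. This proves the inequality for $a,b\ge2$. For a pair $(1,b)$,
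$$m(m-1)\Pr[X^1=X^b]=\sum_s\big(c^1_sc^b_s-\min(c^1_s,c^b_s)\big)\le\sum_s\frac{c^1_s(c^1_s-1)+c^b_s(c^b_s-1)}2 .$$
Term by term, the last step says $|c_s^1-c_s^b|\le(c_s^1-c_s^b)^2$, which is true for integers. This completes the induction.

Now let $p\in\Delta$ be arbitrary. The polytope
$$\Big\{c\in\mathbb R^q:\ \sum_sc_s=m,\ \ \lfloor mp_s\rfloor\le c_s\le\lceil mp_s\rceil\ \text{ for all } s\Big\}$$
has integral vertices and contains $mp$, and $D_k(c/m)$ is affine on it. So there is a random urn $c$ with $\mathbb Ec=mp$ and $\mathbb E\Gamma(c)=D_k(p)$. Choose such an urn independently for each $p^a$, apply the first part, and take expectations. ◀

For two symbols, Latin hypercube sampling [13] also gives such a coupling. The discarding step is what handles arbitrary alphabets.

### 3.3 The upper bound

We couple words one coordinate at a time, as in Marton's proof of the blowing-up lemma [11].

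Given a nonempty set $U$ of words, generate $X^1,\dots,X^m$ by the following *sampling process*. At step $i$, let $p_i^a$ be the distribution of the $i$-th symbol of a uniform word of $U$, conditioned on having the prefix $X^a_1\cdots X^a_{i-1}$. Draw $X_i^1,\dots,X_i^m$ by applying Lemma 5 to $p^1_i,\dots,p^m_i$.

Every $X^a$ lies in $U$, and the chain rule gives
$$\sum_{i=1}^n-\ln p_i^a(X_i^a)=\ln|U|. \tag{1}$$
If $U$ has stability number at most $k$ in $G_q(n,d)$, then in every outcome some pair $a\ne b$ has $\operatorname{dist}(X^a,X^b)<d$.

▶ **Proposition 6.** *Let $U\neq\emptyset$ have stability number at most $k$ in $G_q(n,d)$, and suppose that $\eta:=\sqrt{6q\ln(qm^2)/n}\le1$. Then there is a random $p\in\Delta$, with finitely many values, such that*
$$\mathbb EH(p)\ge\tfrac1n\ln|U|-\eta\qquad\text{and}\qquad\mathbb ED_k(p)\le\tfrac dn+\eta .$$
*If all words of $U$ have composition $\mu$, then also $\|\mathbb Ep-\mu\|_1\le2q\eta$.*

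**Proof.** Run the sampling process, and let $\mathbb E_i$ denote expectation given the first $i-1$ steps. Consider the sequences
$$Y_i=-\ln p^a_i(X_i^a),\qquad Y_i=-\mathbf 1[X_i^a\ne X_i^b],\qquad Y_i=\mathbf 1[X^a_i=s].$$
There are $m+\binom m2+mq<qm^2$ of them. Each satisfies $\mathbb E_i[Y_i^2e^{|Y_i|/2}]\le3q$. For the first kind, this follows from $\sqrt x\ln^2x\le16/e^2$ on $(0,1]$.

Since $e^y\le1+y+\frac12y^2e^{|y|}$, for $0\le\theta\le\frac12$ we obtain
$$\mathbb E_i\,e^{\theta Y_i}\le\exp\!\Big(\theta\,\mathbb E_iY_i+\tfrac12\theta^2\,\mathbb E_i\big[Y_i^2e^{|Y_i|/2}\big]\Big). \tag{2}$$
Take $\theta=\eta/(3q)$. Iterating (2) and applying Markov's inequality gives
$$\Pr\Big[\sum_i(Y_i-\mathbb E_iY_i)\ge\eta n\Big]\le e^{-\eta^2n/(6q)}=\frac1{qm^2}.$$
Hence there is an outcome in which all these sums are less than $\eta n$.

In this outcome, choose $a\ne b$ with $\operatorname{dist}(X^a,X^b)<d$. Let $p$ be uniform on the list $p^a_1,\dots,p^a_n,p^b_1,\dots,p^b_n$. The sequences of the first kind, together with (1), give the bound on $\mathbb EH(p)$. The sequence of the second kind and Lemma 5 give
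$$n\,\mathbb ED_k(p)\le\sum_i\mathbb E_i\mathbf 1[X_i^a\ne X_i^b]<d+\eta n.$$
If all words have composition $\mu$, the third kind gives $\mathbb Ep_s>\mu_s-\eta$ for every $s$. Both vectors sum to 1, so the last claim follows. ◀

### 3.4 A matching construction

▶ **Proposition 7.** *For $n\ge2$ and $1\le d\le n$,*
$$\ln M_k(G_q(n,d))\ge n\Phi_k\big(\tfrac{d-1}n\big)-O(\ln n).$$
*The same holds for $G_q(n,d;\mu)$ with $\Phi_k(\frac{d-1}n;\mu)$, if $n\mu$ is integral. The constants depend only on $q$.*

**Proof.** Take an optimal $p$ with at most $q+2$ values $p^j$, of probabilities $\beta_j$. Put $v^j:=\lfloor n\beta_jp^j\rfloor$, componentwise, and choose disjoint blocks $I_j$ of $\|v^j\|_1$ coordinates.

Let $U$ consist of the words which have exactly $v^j_s$ occurrences of $s$ in $I_j$, for all $j$ and $s$, and which follow one fixed pattern outside the blocks. If $\mu$ is prescribed, then $\sum_jv^j\le n\mu$, so the pattern can be chosen to complete the composition. The size of $U$ is a product of multinomial coefficients, and Stirling's formula gives $\ln|U|\ge n\,\mathbb EH(p)-O(\ln n)$.

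Extend $D_k$ to $\mathbb R_+^q$ by positive homogeneity. The extension is superadditive and nonnegative, hence monotone. Given any $m$ words of $U$, their symbols at coordinate $i$ form an urn $c^i$, and $\sum_{i\in I_j}c^i/m=v^j$. Their average pairwise distance is therefore
$$\sum_j\sum_{i\in I_j}D_k(c^i/m)\le\sum_jD_k(v^j)\le n\sum_j\beta_jD_k(p^j)\le d-1 .$$
So $U$ contains no stable set of size $m$. ◀

The two propositions combine into our main result.

▶ **Theorem 8.** *Fix $q\ge2$ and $\varepsilon>0$. For all $n\ge2$, $k\ge1$, and $\varepsilon n\le d\le n$,*
$$n\Phi_k(d/n)-O(\ln n)\ \le\ \ln M_k(G_q(n,d))\ \le\ n\Phi_k(d/n)+O\big(\sqrt{n\ln(k+1)}\big).$$
*The same holds for $G_q(n,d;\mu)$ with $\Phi_k(d/n;\mu)$, if $n\mu$ is integral and all $\mu_s\ge\varepsilon$. Moreover,*
$$\ln\alpha_k(G_q(n,d))=n\big(\ln q-\Phi_k(d/n)\big)+O\big(\sqrt{n\ln(k+1)}\big).$$
*All constants depend only on $q$ and $\varepsilon$.*

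**Proof.** We may assume that $n$ is large. Both rate functions are concave with values in $[0,\ln q]$. At points with $\delta\ge\varepsilon/2$ and all $\mu_s\ge\varepsilon$, their supergradients are therefore bounded in terms of $q$ and $\varepsilon$ alone.

The lower bounds now follow from Proposition 7. If $\eta\le1$, the upper bounds follow from Proposition 6, and the formula for $\alpha_k$ from Observation 3. If $\eta>1$, then $\sqrt{n\ln(k+1)}=\Omega(n)$ and these two claims are trivial. ◀

### 3.5 Constant-weight words

Pelekis and Rocha [15, Problem 1.4] ask for the largest family of $r$-subsets of an $n$-set in which any $k+1$ members include two with at least $t$ common elements. This maximum is $M_k(G_2(n,d;\mu))$ with $d=2(r-t+1)$ and $\mu=(1-r/n,r/n)$. Theorem 8 gives its growth rate whenever $r-t$ and $n-r$ are $\Omega(n)$ and $k=e^{o(n)}$.

The block construction also shows that their conjectured answer [15, Conjecture 1.6] fails in this range. Take $k=2$, $r$ even, $n=3r$, and $t=\lfloor\tau n\rfloor$. The conjectured maximum is the largest of $\binom{n-2t+1}{r}$ and the sizes of certain unions of two families $\{A:|A\cap T|\ge t+i\}$ with $|T|=t+2i$, $i\ge0$. The first quantity is at most $(2/3)^{2t-1}\binom nr$. The others are at most $2e^{-t/18}\binom nr$, by Hoeffding's bound for sampling without replacement.

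Now take all sets with $r/2+t$ elements in one half of the ground set and $r/2-t$ in the other. The pairwise intersections of any three have total size at least $3(r/2+t)-n/2=3t$, so this family is admissible. It has $\binom nre^{-O(\tau^2n+\ln n)}$ members. For small fixed $\tau>0$ and large $n$, this is exponentially more than conjectured.

## 4 The binary case

From now on $q=2$. We identify a distribution with the probability $p$ of the symbol 1, and write $h(p)$ for its entropy.

### 4.1 A closed form

Let $T_j:=j(j+1)/2$ and $g_j(z):=z^{T_j}+z^{T_{k-j}}$.

▶ **Proposition 9.** *For $\delta>0$,*
$$e^{\Phi_k(\delta)}=\min_{0<z\le1}\ z^{-\delta T_k/2}\max_{0\le j\le k}g_j(z).$$

**Proof.** On $[j/m,(j+1)/m]$, the function $D_k$ equals
$$\ell_j(p):=\frac2{T_k}\big((1-p)T_j+pT_{k-j}\big),$$
as one checks at the two endpoints. By concavity, $D_k=\min_j\ell_j$. Since $\delta>0$, the constraint in Definition 4 is strictly feasible, and Lagrange duality gives
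$$\Phi_k(\delta)=\min_{\lambda\ge0}\Big\{\lambda\delta+\max_j\max_p\big(h(p)-\lambda\ell_j(p)\big)\Big\}.$$
With $z=e^{-2\lambda/T_k}$, the innermost maximum equals $\ln g_j(z)$. ◀

For $0<\delta<1$, the term $z^{-\delta T_k/2}g_0(z)$ has its unique minimum at
$$z^{T_k}=\frac{\delta}{2-\delta}, \tag{3}$$
with value $e^{h(\delta/2)}$. This is the growth rate of a ball of radius $\delta n/2$, which is the rate of the largest cliques. So we need to know when $g_0$ dominates.

For $k\ge2$, let $z_k\in(0,1)$ be the unique solution of
$$z^{T_{k-1}}(1+z+\dots+z^{k-1})=1,\qquad\text{and put}\qquad\delta_k:=\frac{2z_k^{T_k}}{1+z_k^{T_k}}. \tag{4}$$

▶ **Lemma 10.** *Let $k\ge2$.*

1. *If $0<z<z_k$, then $g_j(z)<g_0(z)$ for $0<j<k$. If $z_k<z<1$, then $g_1(z)>g_0(z)$.*
2. *$\Phi_k(\delta)=h(\delta/2)$ for $0<\delta\le\delta_k$, and $\Phi_k(\delta)>h(\delta/2)$ for $\delta_k<\delta<1$.*
3. *$\delta_k<2/(k+1)$, and $k\delta_k\to2$ as $k\to\infty$.*

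**Proof.** Put $a_i:=z^{T_{i-1}}-z^{T_i}$, so that $g_{j-1}-g_j=a_j-a_{k+1-j}$. The ratio $a_k/a_1$ is the left side of the equation in (4). Thus $g_1>g_0$ for $z_k<z<1$.

Let $z<z_k$, so that $a_k<a_1$, and write $z=e^{-2\tau}$. Then $a_i=e^{f(i)}$, where $f(x):=-\tau x^2+\ln(2\sinh\tau x)$. The derivative $f'(x)=-2\tau x+\tau\coth\tau x$ is convex for $x>0$. Its mean over an interval centred at $(k+1)/2$ is therefore nondecreasing in the length of the interval.

This mean is negative on $[1,k]$, hence on $[j,k+1-j]$ for $1\le j\le k/2$. So $a_j>a_{k+1-j}$, which gives $g_0>g_1>\dots>g_{\lfloor k/2\rfloor}$. The symmetry $g_j=g_{k-j}$ completes Part 1.

Part 2 follows from Part 1 and Proposition 9, because the point (3) satisfies $z\le z_k$ exactly when $\delta\le\delta_k$.

For Part 3, let $y:=z_k^{T_k}$. Bounding the $k$ terms of the equation in (4) gives $ky<1\le ky^{(k-1)/(k+1)}$. Hence $y<1/k$ and $ky\to1$. ◀

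▶ **Corollary 11.** *Let $\varphi=(1+\sqrt5)/2$. Then $\delta_2=(3-\sqrt5)/2$ and, for fixed $\delta\in[\delta_2,2/3]$,*
$$\alpha_2\big(G_2(n,\lceil\delta n\rceil)\big)=\varphi^{(1-3\delta/2)n+O(\sqrt n)}.$$

**Proof.** The equation in (4) reads $z+z^2=1$, so $z_2=1/\varphi$ and $\delta_2=\varphi^{-2}$. For the given $\delta$, the function $z^{-3\delta/2}\max(1+z^3,2z)$ decreases up to $z_2$ and is nondecreasing afterwards. Its minimum is $2\varphi^{-(1-3\delta/2)}$. Now apply Theorem 8. ◀

For $\delta_2<\delta<2/3$, the optimum mixes $p=\delta_2/2$ with $p=1/2$. An asymptotically best RI is thus supported on the product of a Hamming ball and a subcube.

### 4.2 Growing right-hand sides

▶ **Corollary 12.** *Fix $0<\delta<1/2$. If $k\to\infty$ and $\ln k=o(n)$, then*
$$\frac1n\ln\alpha_k\big(G_2(n,\lceil\delta n\rceil)\big)\longrightarrow\ln2-h\Big(\frac{1-\sqrt{1-2\delta}}2\Big).$$

**Proof.** Let $D(p):=2p(1-p)$. Filling an urn with $m$ independent symbols and applying Jensen's inequality gives $D\le D_k$. Also $D_k\le\frac{k+1}kD$, because $D_k$ linearly interpolates this concave function. If $\Phi$ is defined as in Definition 4 with $D$ in place of $D_k$, then
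$$\Phi\big(\tfrac k{k+1}\delta\big)\le\Phi_k(\delta)\le\Phi(\delta).$$
The expansion $h(p)=\ln2-\sum_{i\ge1}\frac{(1-2D(p))^i}{2i(2i-1)}$ shows that $h$ is an increasing concave function of $D$. Hence $\Phi(\delta)=h(p)$, where $D(p)=\delta$. Theorem 8 gives the claim. ◀

The limit is the Elias–Bassalygo rate [4]. Since $\alpha_k$ is nonincreasing in $k$, no collection of RIs with RHS $e^{o(n)}$ proves a better rate. The true rate of binary codes is strictly smaller for every $0<\delta<1/2$ [12], so all these levels leave an exponential gap.

## 5 Comparison with the Theta function

It is classical that $\vartheta$ can be polynomially large on graphs with stability number 2 (see [3]). Here we locate where RIs overtake it on binary Hamming graphs.

### 5.1 The Theta function and the sphere-packing bound

We need to know that $\vartheta$ has the same exponential order as the sphere-packing bound. We recall this fact from an unpublished manuscript of Samorodnitsky [17] and do not claim it as new, but we include a proof.

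The use of duality and of paired roots follows Prékopa [16] and Peled, Yadin, and Yehudayoff [14]. The estimate in [14] loses an exponential factor when $d$ is proportional to $n$. We avoid this by evaluating at half-integers.

▶ **Proposition 13.** *Let $1\le d\le n$, $t:=\lfloor d/2\rfloor$, and $B:=\sum_{i\le t}\binom ni$. Then*
$$\vartheta(G_2(n,d))\ge\frac{2^n}{3(n+1)^2B}.$$

**Proof.** Recall that $\vartheta$ is the largest sum of entries of a positive semidefinite matrix of trace 1 which vanishes on the edges [10].

Let $W\sim\mathrm{Bin}(n,\frac12)$, and let $\nu$ be a distribution on $\{0,\dots,n\}$ with the same first $2t$ moments as $W$. Choose a weight according to $\nu$, and then a uniform word $u$ of that weight. The matrix $A_{xy}:=2^{-n}\,\mathbb E(-1)^{u\cdot(x+y)}$ is positive semidefinite, has trace 1, and has entry sum $2^n\nu(0)$.

If $x$ and $y$ are adjacent, the mean of $(-1)^{u\cdot(x+y)}$ over the words of weight $w$ is a polynomial in $w$ of degree at most $d-1\le2t$. So $A_{xy}$ is the same as for a uniform word $u$, namely 0. Thus $\vartheta\ge2^n\nu(0)$.

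By linear programming duality, it suffices to prove
$$P(0)\le3(n+1)^2B\ \mathbb EP(W) \tag{5}$$
for every polynomial $P$ of degree at most $2t$ which is nonnegative on $\{0,\dots,n\}$. These polynomials form a pointed cone, so we may assume that $P$ spans an extreme ray and that $P(0)>0$.

Then $P$ has $2t$ simple roots $r_1<\dots<r_{2t}$ in $\{1,\dots,n\}$. It is negative between $r_{2i-1}$ and $r_{2i}$, so these two roots are consecutive integers. After scaling,
$$P(x)=\prod_{i=1}^t\big((x-b_i)^2-\tfrac14\big)$$
with distinct positive $b_i\in\mathbb Z+\frac12$.

Put $Q(x):=\prod_i(x-b_i)$. If $y\in\mathbb Z+\frac12$ is not a root of $Q$, the numbers $y-b_i$ are distinct nonzero integers. Wallis's product $\prod_{j\ge1}(1-\frac1{4j^2})=\frac2\pi$ then gives
$$Q(y)^2\le\tfrac{\pi^2}4|P(y)|, \tag{6}$$
and this is trivial at the roots of $Q$.

The function $u\mapsto Q(|u|-\frac12)$ on $\{0,1\}^n$ has at most $B$ nonzero Fourier coefficients, and their sum is its value at 0. The Cauchy–Schwarz inequality, Parseval's identity, and (6) give
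$$P(0)\le Q(-\tfrac12)^2\le B\ \mathbb E\,Q(W-\tfrac12)^2\le3B\ \mathbb E|P(W-\tfrac12)|. \tag{7}$$

Finally, let $L_w$ be the Lagrange basis polynomial of the node $w$ among $0,\dots,n$. For $x\in\{0,\dots,n\}$, we have $\prod_{j=0}^n|x-\frac12-j|\le\frac12\,x!\,(n-x+1)!$. Hence
$$|L_w(x-\tfrac12)|\le\frac{x!\,(n-x+1)!}{w!\,(n-w)!}\le(n+1)\binom nw\Big/\binom nx .$$
Since $P=\sum_wP(w)L_w$ with all $P(w)\ge0$, summing over $x$ yields $\mathbb E|P(W-\frac12)|\le(n+1)^2\,\mathbb EP(W)$. With (7), this proves (5). ◀

### 5.2 The threshold

▶ **Theorem 14.** *Fix $k\ge2$ and $0<\delta<1$, and let $G=G_2(n,\lceil\delta n\rceil)$.*

1. *$\vartheta(G)/\alpha_k(G)=\exp\big(n(\Phi_k(\delta)-h(\delta/2))+O(\sqrt n)\big)$. This ratio grows exponentially if and only if $\delta>\delta_k$.*
2. *If $\delta<\delta_k$, then $\vartheta(G)\le\alpha_1(G)=O(\sqrt n)\cdot\alpha_k(G)$.*

**Proof.** Let $d=\lceil\delta n\rceil$. A ball of radius $\lfloor(d-1)/2\rfloor$ is a clique with $\Omega(e^{nh(\delta/2)}/\sqrt n)$ vertices. Hence
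$$\vartheta(G)\le\alpha_1(G)=O\big(\sqrt n\,2^ne^{-nh(\delta/2)}\big). \tag{8}$$
Part 1 follows from (8), Proposition 13, Theorem 8, and Lemma 10.

For Part 2, by (8) and Observation 3, it suffices to show that $M_k(G)=O(e^{nh(\delta/2)})$. Define $\lambda>0$ and $\Lambda$ by
$$e^{-2\lambda}=\frac\delta{2-\delta},\qquad\Lambda:=\ln(1+e^{-2\lambda}),$$
so that $\lambda\delta+\Lambda=h(\delta/2)$. By Lemma 10 and the proof of Proposition 9, $h(p)-\lambda D_k(p)\le\Lambda$, with equality only at $p^*:=\delta/2$ and at $1-p^*$. Lemma 10 and the value of $\delta_2$ also give $p^*<1/m$ and $\delta<1/2$.

Let $X,X'$ be two of the bits in the coupling of Lemma 5, with means $p,p'$. Write $p(X)$ for the probability of the value taken by $X$, and put
$$Z:=-\tfrac12\ln p(X)-\tfrac12\ln p'(X')-\lambda\mathbf 1[X\ne X'].$$
We claim that there is $\theta\in(0,\frac12]$, depending only on $k$ and $\delta$, such that
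$$\mathbb Ee^{\theta Z}\le e^{\theta\Lambda}. \tag{9}$$

Suppose first that $p,p'<1/m$. Lemma 5 gives $\Pr[X\ne X']\ge p+p'$, which forces $\mathbf 1[X\ne X']=X+X'$ almost surely. By the inequality of arithmetic and geometric means,
$$\mathbb Ee^Z\le\tfrac12\,\mathbb E\frac{e^{-2\lambda X}}{p(X)}+\tfrac12\,\mathbb E\frac{e^{-2\lambda X'}}{p'(X')}\le e^\Lambda .$$
Jensen's inequality gives (9) for every $\theta\in(0,1]$. The case $p,p'>1-1/m$ is symmetric.

The remaining pairs $(p,p')$ form a compact set, on which
$$\mathbb EZ\le\frac{h(p)+h(p')}2-\lambda\max\Big\{\frac{D_k(p)+D_k(p')}2,\ |p-p'|\Big\}.$$
The right side is continuous and at most $\Lambda$. On this set, equality would require $\{p,p'\}=\{p^*,1-p^*\}$. But then $|p-p'|=1-\delta>\delta=D_k(p^*)$, so the inequality is strict there too.

Thus $\mathbb EZ\le\Lambda-\gamma$ on the whole set, for some constant $\gamma>0$. As in Proposition 6, $\mathbb E[Z^2e^{|Z|/2}]$ is bounded in terms of $\lambda$. Inequality (2), applied to $Z$, now gives (9) for small enough $\theta$.

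Run the sampling process on a set $U$ attaining $M_k(G)$. By (1), the values of $Z$ for a pair $(a,b)$ sum over the $n$ steps to $\ln|U|-\lambda\operatorname{dist}(X^a,X^b)$. In every outcome, some pair has distance less than $d$. Iterating (9) and summing over the pairs, we obtain
$$e^{\theta(\ln|U|-\lambda d)}\le\binom m2e^{n\theta\Lambda}.$$
Hence $\ln|U|\le\lambda d+n\Lambda+O(1)=nh(\delta/2)+O(1)$. ◀

**Table 1** The thresholds (4), rounded, for the levels tested in [6].

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\delta_k$ | 0.382 | 0.312 | 0.265 | 0.231 |

## 6 Concluding remarks

We have determined the growth rate of every subexponential level of the RI hierarchy on Hamming graphs with a fixed alphabet and distance proportional to the length. For binary words, the advantage over $\vartheta$ seen on `hamming6-4` becomes exponential. It holds at every fixed relative distance $\delta\in(0,1)$ as soon as $k\ge\max(2,\,2/\delta-1)$.

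Two questions remain open. The first is whether, for fixed $k$, the error $O(\sqrt n)$ in Theorem 8 can always be reduced to $O(\ln n)$. For $k\ge2$, we have shown this only for binary words below the threshold. The second is the comparison with $\vartheta$ for $q\ge3$, for which an analogue of Proposition 13 is needed.
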